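# A Short Proof of the Local Minimax Bound for Multiple LLM Judges on a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In budgeted heteroskedastic multi-judge estimation, a learner buys noisy evaluations of $K$ bounded scores from $J$ judges with different costs and variances. The central theorem of Lee, Kim, Jedra, Proutière and Yun (2026) is a local minimax lower bound: near a given instance, no adaptive learner beats the $\ell_p$-error rate of the oracle allocation by more than a constant factor. We give a self-contained proof of about one page, covering the bounds in expectation, in $p$-th moment and with constant probability. Two-point score distributions replace the Beta family and its divergence estimates. A single likelihood ratio, obtained by flipping one randomly chosen query, replaces the query-by-query analysis of mixtures. The hypotheses, neighborhoods and budget thresholds are unchanged, and the universal constant improves from about $0.013$ to about $0.055$.

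## 1 Introduction

Scoring model responses with LLM judges costs money, and judges differ in both price and reliability. Saha et al. (2026) studied how to divide a budget among queries when there is one judge. Lee et al. (2026) treated several judges and all $\ell_p$-errors. They identified a quantity $\mathcal A_p^*$, determined by the costs and variances, such that the best error at a large budget $B$ is $\sqrt{\mathcal A_p^*/B}$ up to logarithmic factors.

Their central result is the lower bound (their Theorem 5.2), whose proof meets two obstacles. First, the hard instances must have different means, identical variances and bounded scores. They use Beta distributions, and bound the Kullback–Leibler (KL) divergence through a Bregman representation, the Fisher information matrix and a trigamma estimate. Second, the learner is adaptive. They apply Assouad's lemma to a pair of mixtures for each query and then recombine the $K$ bounds under the budget constraint. This leads us to ask:

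> *Can the lower bound be read off directly from the price of a single evaluation?*

**Contributions.** We show that it can.

*(a) An elementary proof of the lower bound.* We prove the full theorem, with its constant-probability consequences, for all $p\in[1,\infty]$ at once (**Section 3**). The complete argument is in Appendix A. It takes place on a finite probability space and uses no result deeper than Jensen's inequality.

*(b) The matching upper bound.* For completeness, we use the same notation to shorten the analysis of their algorithm Est-IVWE (**Section 4**). The lower bound does not depend on this part.

**Related Work.** The only earlier proof of the theorem that we know is that of Lee et al. (2026, Appendices D and E). We keep their hypercube of means and their way of turning a weighted count of mistakes into the stated bounds.

Our two-point distributions are not new. Nishiyama (2020) showed that such pairs minimize the Hellinger distance given means and variances. Degenne and Mathieu (2024, Appendix B.1) used the same symmetric pair in lower bounds for estimating one mean.

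Pairing the vertices of a hypercube goes back to Assouad (1983). For adaptive designs, averaging over coordinates before invoking the resource constraint is an established idea; see Arias-Castro et al. (2013) and Acharya et al. (2020). Our likelihood computation is the usual one for bandits (Lattimore and Szepesvári, 2020, Lemma 15.1), and our testing step is the inequality of Bretagnolle and Huber (1979). Both are derived in place. Our contribution is to combine these ideas so that the intermediate estimates of the original proof are no longer needed.

## 2 Problem Setting

We use the model of Lee et al. (2026). Sending query $k\in[K]$ to judge $j\in[J]$ costs $c_j>0$. It returns a fresh draw from a distribution on $[0,R]$ with mean $s_k$ and variance $\sigma_{k,j}^2>0$. An *algorithm with budget $B$* chooses pairs $(k,j)$ sequentially, possibly at random, spends at most $B$ almost surely, and outputs $\hat{\boldsymbol s}\in\mathbb R^K$.

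Fix $p\in[1,\infty]$. When $p=\infty$, read $1/p$ as $0$ and $p/(p+2)$ as $1$. Define

$$
g_k:=\min_j c_j\sigma_{k,j}^2,\qquad
\mathcal A=\mathcal A_p^*(\boldsymbol\sigma,\boldsymbol c):=\Big(\sum_k g_k^{\frac p{p+2}}\Big)^{\frac{p+2}p},\qquad
w_k:=\Big(\frac{g_k}{\mathcal A}\Big)^{\frac p{p+2}}.
$$

These definitions give

$$
\sum_k w_k=1,\qquad g_k=\mathcal A\,w_k^{1+2/p}. \tag{1}
$$

**Discussion.** Lee et al. introduce $\mathcal A_p^*$ as the minimum of

$$
\Big(\sum_k\Big(\sum_j\frac{\omega_{k,j}}{c_j\sigma_{k,j}^2}\Big)^{-p/2}\Big)^{2/p}
$$

over budget shares $\omega_{k,j}\ge0$ summing to one. The two definitions agree. With $b_k=\sum_j\omega_{k,j}$, Eqn. (1) and Jensen's inequality bound this objective below by $\mathcal A\big(\sum_kw_k(b_k/w_k)^{-p/2}\big)^{2/p}\ge\mathcal A$. For $p=\infty$, the bound is $\mathcal A\max_k w_k/b_k\ge\mathcal A$. Equality holds when query $k$ spends the share $w_k$ on a judge attaining $g_k$. Thus $\boldsymbol w$ is the oracle allocation.

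As in the original theorem, the lower bound fixes the variances and costs. The adversary chooses the means, together with distributions on $[0,R]$ having those means and variances.

## 3 The Local Minimax Lower Bound

The following is Theorem 5.2 of Lee et al. (2026) together with the probability bounds stated after it. The algorithm may know $\boldsymbol s^\star$, $\boldsymbol\sigma$ and $\boldsymbol c$.

**Theorem 3.1 (Local Minimax Lower Bound).** *Let $p\in[1,\infty]$. Let $(\boldsymbol s^\star,\boldsymbol\sigma,\boldsymbol c)$ satisfy $R_k:=\min\{s_k^\star,R-s_k^\star\}>0$ and $0<\sigma_{k,j}^2\le R_k^2/2$ for all $k,j$. Set*

$$
\xi:=\sqrt{\frac{\mathcal A}{16B}},\qquad
B_0:=\Big(\sum_k g_k^{\frac p{p+2}}\Big)\max_k\frac{g_k^{\frac2{p+2}}}{R_k^2}=\max_k\frac{\mathcal A\,w_k^{2/p}}{R_k^2},\qquad
C_3:=\frac{e^{-1/8}}{16}.
$$

*The following hold for every algorithm with budget $B$.*

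*(i) If $B\ge B_0$, there is an instance $(\boldsymbol s,\boldsymbol\sigma,\boldsymbol c)$ with $\|\boldsymbol s-\boldsymbol s^\star\|_p\le\xi$ on which*

$$
\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|_p\ge C_3\sqrt{\frac{\mathcal A}B} \tag{2}
$$

*and, for every $\delta\in(0,4C_3)$,*

$$
\mathbb P\left(\|\hat{\boldsymbol s}-\boldsymbol s\|_p\ge\xi\Big(\frac{4C_3-\delta}{1-\delta}\Big)^{1/p}\right)\ge\delta. \tag{3}
$$

*When $p=\infty$, this instance also satisfies $\mathbb P(\|\hat{\boldsymbol s}-\boldsymbol s\|_\infty\ge\xi)\ge4C_3$.*

*(ii) If $p<\infty$ and $B\ge pB_0$, there is an instance $(\boldsymbol s,\boldsymbol\sigma,\boldsymbol c)$ with $\|\boldsymbol s-\boldsymbol s^\star\|_p\le\sqrt p\,\xi$ on which*

$$
\big(\mathbb E\|\hat{\boldsymbol s}-\boldsymbol s\|_p^p\big)^{1/p}\ge4^{1-\frac1p}\,C_3\sqrt{\frac{p\mathcal A}B}. \tag{4}
$$

*Proof sketch.* Shift each score by $\pm\Delta_k$, with $\Delta_k\propto w_k^{1/p}$, and let judge $j$ return one of the two values $s_k^\star\pm(\sigma_{k,j}^2+\Delta_k^2)^{1/2}$. The variance is then $\sigma_{k,j}^2$ for either shift. Now draw one query from the oracle allocation $\boldsymbol w$ and reverse its shift. Each evaluation contributes at most a fixed multiple of its price to the expected log-likelihood ratio, so the budget caps the total however the learner adapts. The learner therefore errs on the drawn query with probability bounded below, and all the claims follow from this one estimate. Appendix A gives the full proof. ∎

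Two remarks compare this argument with the original.

**(1) Why Two Points Suffice.** The Beta family of Lee et al. controls the divergence between opposite shifts, and also between each shift and the center $\boldsymbol s^\star$. The second comparison serves their complementary Fano-type bound (their Theorem 5.1), which we do not revisit. Theorem 3.1 needs only the first, so the support may depend on $|\Delta_k|$. The resulting changes are as follows.

| Task | Lee et al. (2026) | This proof |
|---|---|---|
| Preserve the variance | Reparametrized Beta family | $\cosh^2u-\sinh^2u=1$ |
| Bound the information in one evaluation | Bregman form, Fisher matrix, trigamma bound | $u\tanh u\le\sinh^2u$ |
| Handle adaptivity | $K$ pairs of mixtures, convexity of KL, Assouad's lemma, Jensen across queries | One likelihood ratio |
| Cover $p=\infty$ | Separate argument | Same argument |
| Value of $C_3$ | $e^{-680/441}/16$ | $e^{-1/8}/16$ |

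**(2) Scope of the Hard Instances.** The variance hypothesis is used only to ensure $\sigma_{k,j}^2+\Delta_k^2\le R_k^2$, so $\sigma_{k,j}^2\le\frac{15}{16}R_k^2$ would suffice.

Under the stated hypothesis, the instances can also be given densities. Keep the same shifts, use two-point distributions of variance $\frac{23}{24}\sigma_{k,j}^2$, and add independent uniform noise of half-width $\sigma_{k,j}/\sqrt8$. The variance returns to $\sigma_{k,j}^2$, and scores stay within $\frac34R_k+\frac14R_k$ of $s_k^\star$. The algorithm could have generated this noise itself, so the proof applies with $C_3=e^{-3/23}/16$.

## 4 Est-IVWE and its Error Rates

We now recall the algorithm of Lee et al. (2026), which does not know the variances. Given $\delta\in(0,1)$ and an integer $N_0\ge2$, put

$$
\ell:=\log\frac{4K}\delta,\qquad
\ell':=\log\frac{4KJ}\delta,\qquad
\tau:=R\sqrt{\frac{2\ell'}{N_0-1}},\qquad
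B':=B-N_0K\sum_jc_j-K\max_jc_j.
$$

*Phase I* samples every pair $N_0$ times and sets $\bar\sigma_{k,j}:=\hat\sigma_{k,j}+\tau$, where $\hat\sigma_{k,j}^2$ is the unbiased sample variance. Define $\bar g_k$, $\bar{\mathcal A}$ and $\bar w_k$ from $\bar{\boldsymbol\sigma}$ as in Section 2, and let judge $j(k)$ attain $\bar g_k$.

*Phase II* returns as $\hat s_k$ the mean of $N_k:=\lceil B'\bar w_k/c_{j(k)}\rceil$ fresh evaluations by judge $j(k)$. The total cost is at most $B$.

The second part of the next theorem recovers the leading term and remainder rates of their Theorem 4.1.

**Theorem 4.1 (Error Rates of Est-IVWE).** *Suppose $B'\ge B/2$, and let $\mathcal A_\tau:=\mathcal A_p^*(\boldsymbol\sigma+2\tau,\boldsymbol c)$, with $2\tau$ added to every entry. With probability at least $1-\delta$,*

$$
\|\hat{\boldsymbol s}-\boldsymbol s\|_p\le\sqrt{\frac{2\ell\mathcal A_\tau}{B'}}+\frac{N_0\mathcal A_\tau}{3RB'}. \tag{5}
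$$

*Let $m:=\min\{1,\frac{2p}{p+2}\}$ and $\theta:=\frac{m+1}{m+2}$, so that $\theta=\frac23$ for $p\ge2$ and $\theta=\frac{3p+2}{4p+4}$ for $p<2$. If*

$$
N_0=\max\Big\{2,\Big\lceil\big(2^m(R^2\ell')^{m+1}B\big)^{\frac1{m+2}}\Big\rceil\Big\},
$$

*then the right side of (5) is $\sqrt{2\ell\mathcal A/B}+O\big((\ell'/B)^\theta\big)$. The implied constant depends only on $p,R,\boldsymbol\sigma,\boldsymbol c$.*

*Proof sketch.* We use the same two concentration inequalities as Lee et al. By Eqn. (1), both terms of Bernstein's inequality are controlled by the norm of one vector, so a single computation replaces their two. Appendix B gives the full proof. ∎

## 5 Conclusion and Future Work

The local minimax bound rests on two facts. Mirror-image distributions on two points have equal variances and an explicit likelihood ratio. When the tested query is drawn from the oracle allocation, the information in an evaluation is at most a fixed multiple of its price. Our argument does not determine the sharp joint dependence on $\boldsymbol\sigma$, $p$ and the confidence level, which Lee et al. (2026) pose as an open problem.

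## Appendix A. Proof of Theorem 3.1: Local Minimax Lower Bound

Take $\lambda=1$ for part (i) and $\lambda=p$ for part (ii), so that $B\ge\lambda B_0$.

**Construction.** Let $\Delta_k:=\sqrt\lambda\,\xi\,w_k^{1/p}$, and define $u_{k,j}>0$ by $\sinh u_{k,j}=\Delta_k/\sigma_{k,j}$. The condition $B\ge\lambda B_0$ and Eqn. (1) give

$$
\Delta_k\le\frac{R_k}4,\qquad
w_k\sinh^2u_{k,j}=\frac{\lambda g_k}{16B\sigma_{k,j}^2}\le\frac{\lambda c_j}{16B}. \tag{6}
$$

For $\boldsymbol v\in\{\pm1\}^K$, consider the instance in which the pair $(k,j)$ returns

$$
s_k^\star+y\,\sigma_{k,j}\cosh u_{k,j}
\quad\text{with probability}\quad
\frac{e^{v_k\,y\,u_{k,j}}}{2\cosh u_{k,j}},\qquad y\in\{\pm1\}.
$$

The sign $y$ has mean $v_k\tanh u_{k,j}$. Hence the score has mean $s_k(\boldsymbol v):=s_k^\star+v_k\Delta_k$ and variance $\sigma_{k,j}^2(\cosh^2u_{k,j}-\sinh^2u_{k,j})=\sigma_{k,j}^2$. It lies in $[0,R]$, since its distance from $s_k^\star$ is $(\sigma_{k,j}^2+\Delta_k^2)^{1/2}\le\frac34R_k$. Finally, $\|\boldsymbol s(\boldsymbol v)-\boldsymbol s^\star\|_p=\sqrt\lambda\,\xi$. So every $\boldsymbol v$ gives an admissible instance.

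**Flipping One Query.** Call query $k$ *missed* if $|\hat s_k-s_k(\boldsymbol v)|\ge\Delta_k$, and let $S:=\sum_{k\text{ missed}}w_k\in[0,1]$.

**Lemma A.1.** *Every algorithm with budget $B$ satisfies $2^{-K}\sum_{\boldsymbol v}\mathbb E_{\boldsymbol v}S\ge\frac14e^{-\lambda/8}$.*

*Proof.* By conditioning on its random seed, we may assume that the algorithm is deterministic. A run is then described by its observed signs $h=(y_1,\dots,y_T)$, where the length $T\le B/\min_jc_j$ may depend on the run. Write $(k_t,j_t)$ for the pair chosen at step $t$, and $u_t:=u_{k_t,j_t}$.

Draw $\boldsymbol v$ uniformly, run the algorithm on that instance, and independently draw a query $\kappa\sim\boldsymbol w$. The outcome $x=(\boldsymbol v,\kappa,h)$ has probability

$$
\pi(x)=2^{-K}w_\kappa\prod_{t\le T}\frac{e^{v_{k_t}y_tu_t}}{2\cosh u_t}.
$$

The quantity to be bounded is $\pi(M)$, where $M$ is the event that $\kappa$ is missed.

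Let $x'$ be $x$ with the sign $v_\kappa$ reversed. Then

$$
Z(x):=\frac{\pi(x')}{\pi(x)}=\exp\Big(-2\sum_{t\le T:\ k_t=\kappa}v_{k_t}y_tu_t\Big),
$$

and $\mathbb EZ=1$ because $x\mapsto x'$ is a bijection.

The event $\{t\le T\}$ and the pair $(k_t,j_t)$ are determined by the earlier signs. Given those signs and $\boldsymbol v$, the variable $v_{k_t}y_t$ has mean $\tanh u_t$. Averaging first over $\kappa$ and then over each $y_t$ gives

$$
-\mathbb E\log Z
=2\,\mathbb E\sum_{t\le T}w_{k_t}u_t\tanh u_t
\le\frac\lambda{8B}\,\mathbb E\sum_{t\le T}c_{j_t}
\le\frac\lambda8, \tag{7}
$$

where we used $u\tanh u\le u^2\le\sinh^2u$, Eqn. (6) and the budget.

The outcomes $x$ and $x'$ share the estimate $\hat s_\kappa$, while their true scores at $\kappa$ differ by $2\Delta_\kappa$. At least one of them therefore lies in $M$, so

$$
2\pi(M)\ge\sum_x\min\{\pi(x),\pi(x')\}=\mathbb E\min\{1,Z\}\ge\mathbb E\frac Z{1+Z}.
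$$

By concavity of the logarithm, $\mathbb EZ=1$ and Eqn. (7),

$$
\log\mathbb E\frac Z{1+Z}\ge\mathbb E\log Z-\mathbb E\log(1+Z)\ge-\frac\lambda8-\log2.
$$

Hence $\pi(M)\ge\frac14e^{-\lambda/8}$. ∎

**From Missed Queries to Error.** By Lemma A.1, we can fix $\boldsymbol v$ with $\mathbb E_{\boldsymbol v}S\ge\frac14e^{-\lambda/8}$. Let $\boldsymbol s=\boldsymbol s(\boldsymbol v)$. Keeping only the missed coordinates gives

$$
\|\hat{\boldsymbol s}-\boldsymbol s\|_p\ge\sqrt\lambda\,\xi\,S^{1/p}, \tag{8}
$$

where $S^{1/\infty}$ means $\mathbf 1[S>0]$.

For part (i), we have $\mathbb E_{\boldsymbol v}S\ge4C_3$. Since $S^{1/p}\ge S$, the expected error is at least $4C_3\xi$, which is (2). For $a:=\frac{4C_3-\delta}{1-\delta}\in(0,1)$,

$$
4C_3\le\mathbb E_{\boldsymbol v}S\le a+(1-a)\,\mathbb P_{\boldsymbol v}(S\ge a).
$$

Thus $\mathbb P_{\boldsymbol v}(S\ge a)\ge\delta$, and (8) gives (3). The additional claim for $p=\infty$ follows from $\mathbb P_{\boldsymbol v}(S>0)\ge\mathbb E_{\boldsymbol v}S$.

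For part (ii), Eqn. (8) with $\lambda=p$ gives

$$
\big(\mathbb E_{\boldsymbol v}\|\hat{\boldsymbol s}-\boldsymbol s\|_p^p\big)^{1/p}
\ge\sqrt p\,\xi\,\Big(\frac{e^{-p/8}}4\Big)^{1/p}
=4^{1-\frac1p}\,C_3\sqrt{\frac{p\mathcal A}B},
$$

which is (4). ∎

## Appendix B. Proof of Theorem 4.1: Error Rates of Est-IVWE

We use two published inequalities. Take $n$ i.i.d. variables in $[0,R]$ with mean $\mu$, variance $\sigma^2$, sample mean $\hat\mu$ and unbiased sample variance $\hat\sigma^2$. For every $r>0$, each of the following holds with probability at least $1-2e^{-r}$:

- $|\hat\sigma-\sigma|\le R\sqrt{2r/(n-1)}$, provided $n\ge2$ (Maurer and Pontil, 2009, Theorem 10).
- $|\hat\mu-\mu|\le\sigma\sqrt{2r/n}+2Rr/(3n)$ (Bernstein's inequality; see Boucheron et al., 2013, Chapter 2).

Apply the first to every pair in Phase I with $r=\ell'$. Conditionally on Phase I, apply the second to every query in Phase II with $r=\ell$. All these bounds hold together with probability at least $1-\delta$, and we work on that event. In particular,

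$$
\max\{\sigma_{k,j},\tau\}\le\bar\sigma_{k,j}\le\sigma_{k,j}+2\tau,\qquad\text{and so}\qquad\bar{\mathcal A}\le\mathcal A_\tau.
$$

**The Explicit Bound.** Let $z_k:=\bar\sigma_{k,j(k)}/\sqrt{N_k}$. By Eqn. (1) applied to $\bar{\boldsymbol\sigma}$,

$$
z_k^2\le\frac{\bar g_k}{B'\bar w_k}=\frac{\bar{\mathcal A}\,\bar w_k^{2/p}}{B'},
\qquad\text{hence}\qquad
\|\boldsymbol z\|_p^2\le\frac{\mathcal A_\tau}{B'}.
$$

Since $1/N_k\le z_k^2/\tau^2$ and $\ell\le\ell'$, the Bernstein bound gives

$$
|\hat s_k-s_k|\le\sqrt{2\ell}\,z_k+\frac{2R\ell}{3\tau^2}\,z_k^2
\le\Big(\sqrt{2\ell}+\frac{N_0}{3R}\|\boldsymbol z\|_p\Big)z_k.
$$

Taking $\ell_p$-norms proves (5).

**The Remainder.** Put $\eta:=\ell'/B\ge1/B$. The choice of $N_0$ gives $\eta^\theta=O(N_0/B)$, and $B'\ge B/2$ gives $N_0/B=O(1)$. So $\eta$ is bounded, and

$$
N_0/B=O(\eta^\theta),\qquad B/B'=1+O(\eta^\theta),\qquad\tau^2=O(\eta^{1-\theta}).
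$$

With $q=\frac{2p}{p+2}$, we have $\sqrt{\mathcal A}=\|(\sqrt{g_k})_k\|_q$. Adding $2\tau$ to $\boldsymbol\sigma$ raises each $\sqrt{g_k}$ by at most $2\tau\max_j\sqrt{c_j}$. The function $\|\cdot\|_q^m$ is subadditive for $m=\min\{1,q\}$, so $\mathcal A_\tau^{m/2}\le\mathcal A^{m/2}+O(\tau^m)$. As $\tau$ is bounded, it follows that $\sqrt{\mathcal A_\tau}=\sqrt{\mathcal A}+O(\tau^m)$.

The right side of (5) is therefore

$$
\sqrt{2\ell\mathcal A/B}+O\big(\eta^{1/2}\tau^m+\eta^\theta\big).
$$

Since $\frac12+\frac{m(1-\theta)}2=\theta$, the remainder is $O(\eta^\theta)$. ∎
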